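# Hidden Upside: The Regret Exponents of Delight-Gated Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Delight-gated exploration (DE; Osband, 2026) follows a host policy and overrides it only with actions whose expected improvement, weighted by surprisal, clears a price. Its regret with a greedy host was left open. We determine its Bayes regret under the best tuning, up to logarithmic factors, for linear bandits with a correct prior, Gaussian noise, and a worst-case finite action set in the unit ball.

Under the standard Gaussian prior in dimension $3\le d=O(\log T)$, the rate for a fixed price is the solution $n$ of $n=T\Pr(\chi_d^2\ge\log n)$. The exponent is $2/3$ in fixed dimension and reaches one exactly at $d=\log T$. Any constant factor above that dimension, regret is $\Omega(T)$ even if the price adapts to the history. Doubling the dimension gives the same conclusion for Boltzmann hosts. Over all priors on the unit ball in fixed dimension $d\ge3$, the rate is $T^{d/(d+1)}$ for a fixed price and $T^{(d-1)/d}$ for an adaptive price. Thompson Sampling has regret $\tilde O(\sqrt T)$ in all of these settings.

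## 1 Introduction

Exploration rules are easiest to deploy when they leave the production policy in charge. Delight-gated exploration [1] is a rule of this kind. A host acts on most rounds, and an override occasionally samples from the actions that pass a priced test.

Osband [1] identifies this test with eligibility in Weitzman's search problem [2] and reports good performance on linear bandits. That paper also proves that the number of linear-bandit overrides has a bound independent of the number of actions. It leaves open a regret bound for the greedy host and a matching impossibility result, and it suggests Bayes regret as the target.

We answer this question for linear bandits. The obstacle is that the gate tests one action at a time. Every action can be very unlikely to beat the host while some action almost certainly does. We call this *hidden upside*.

A high price leaves the hidden upside unexplored. A low price admits actions that nearly tie with the host and reveal almost nothing, and these actions absorb the override. Balancing the two losses gives the regret of DE.

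The paper has four main results. First, we give upper and lower bounds for the Gaussian prior that match up to logarithms when $d=O(\log T)$ (Section 3.1). Second, we show that logarithmic dimension forces linear regret on a class that contains adaptively tuned DE and ordinary expected improvement (Section 3.2). Third, we give matching rates for arbitrary bounded priors in fixed dimension (Section 3.3). Fourth, we show that reservation ordering with an exponentially small price restores square-root regret under the Gaussian prior (Section 4.4).

The table gives the rates for a greedy host, up to powers of $\log T$.

| Prior and dimension ($d\ge3$) | Best fixed price | Best adaptive price |
|---|---|---|
| Gaussian, $d$ fixed | $T^{2/3}$ | $T^{1/2}$ |
| Gaussian, $d=O(\log T)$ | root of $n=T\Pr(\chi_d^2\ge\log n)$ | $T\Pr(\chi_d^2\ge\log T)$ |
| Worst prior on the unit ball, $d$ fixed | $T^{d/(d+1)}$ | $T^{(d-1)/d}$ |

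Thompson Sampling has Bayes regret $\tilde O(\sqrt T)$ in every row [3, 4].

## 2 Algorithm

### 2.1 Definition

An instance consists of a prior on $\theta\in\mathbb R^d$ and a finite list of distinct features with $\|x_a\|\le1$. Action $a$ has mean reward $f(a)=x_a^\top\theta$. Round $t$ reveals $f(A_t)$ plus independent $N(0,1)$ noise. The Bayes regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_af(a)-f(A_t)\Big).$$

We study two classes of instances. The class $\mathsf G_d$ has prior $N(0,I_d)$. It is the linear model of [1] with unit prior and noise variances. The class $\mathsf B_d$ allows any prior supported on the unit ball.

Throughout, $d\ge3$, logarithms are natural, and posteriors are exact. The letter $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. Both may change between uses.

Write $\mathbb E_t$ for expectation given the history before round $t$. Let $m_t(a)$ and $s_t(a)$ be the posterior mean and standard deviation of $f(a)$. Let $h_t$ be the first listed maximizer of $m_t$, and set
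$$v_t=m_t(h_t),\qquad g_t(a)=v_t-m_t(a),\qquad \mathrm{EI}_t(a)=\mathbb E_t(f(a)-v_t)^+.$$

DE scores each action by its *delight*, the product of $\mathrm{EI}_t(a)$ and a surprisal capped at $L$. The gate contains the actions with delight at least $\lambda$. If the gate is nonempty, then with probability $\varepsilon_t$ the agent samples from it in proportion to delight. Otherwise it follows the host.

The greedy host plays $h_t$. That action has surprisal zero and all others have surprisal $L$. The gate is therefore
$$\mathcal G_t=\{a\ne h_t:\mathrm{EI}_t(a)\ge c\},\qquad c=\lambda/L>0.$$
We call $c$ the price. A Boltzmann host instead plays $a$ with probability proportional to $e^{m_t(a)/\tau}$, and its surprisal is $\min\{g_t(a)/\tau,L\}$. The host is greedy unless we say otherwise.

A *fixed-price tuning* is a constant $c$ together with any history-dependent schedule $\varepsilon_t\in[0,1]$. An *adaptive tuning* lets the price depend on the history too. For a class $\mathsf C$, define
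$$R_T^{\rm fix}(\mathsf C)=\sup_{\text{instances in }\mathsf C}\ \inf_{\text{fixed-price tunings}}R_T,$$
and define $R_T^{\rm ada}(\mathsf C)$ in the same way.

Each lower bound thus gives one instance that defeats every tuning. Our upper bounds use one tuning rule for the whole class, so they also hold with the supremum and infimum exchanged.

### 2.2 Monotone Policies and Reservation Ordering

Several lower bounds use only the order in which a policy ranks actions. For $a,b\ne h_t$, say that $a$ *1-outranks* $b$ if
$$g_t(a)\le g_t(b)\quad\text{and}\quad\mathrm{EI}_t(a)>\mathrm{EI}_t(b).$$
Say that $a$ *2-outranks* $b$ if, in addition, $g_t(a)\mathrm{EI}_t(a)\ge g_t(b)\mathrm{EI}_t(b)$. A policy is *$p$-monotone* if, at every history, it gives $a$ at least as much probability as $b$ whenever $a$ $p$-outranks $b$. Every 1-monotone policy is 2-monotone.

**Lemma 1 (DE is monotone).** *For any history-dependent choice of its parameters, DE is 1-monotone with a greedy host and 2-monotone with a Boltzmann host. The ordinary rule $A_t\in\arg\max_a\mathrm{EI}_t(a)$ is 1-monotone.*

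*Proof.* With a greedy host, the probability of a non-host action is nondecreasing in its expected improvement. The ordinary rule never plays an outranked action. With a Boltzmann host, the host probability decreases with $g_t$, and delight equals $\min\{g_t\mathrm{EI}_t/\tau,\,L\,\mathrm{EI}_t\}$. If $a$ 2-outranks $b$, both terms in the minimum are at least as large for $a$. ∎

Osband [1] also discusses an override that follows Pandora's order. The reservation value of $a$ is the solution $\zeta$ of $\mathbb E_t(f(a)-\zeta)^+=c$. By *reservation DE* we mean greedy-host DE with a fixed price, in which the override plays a gated action of largest reservation value.

## 3 Main Results

### 3.1 Gaussian Priors: The Exact Exponent

Let $Q_d(x)=\Pr(\chi_d^2\ge x)$. Define $n_{\rm fix}\in[1,T]$ and $n_{\rm ada}$ by
$$n_{\rm fix}=T\,Q_d(\log n_{\rm fix}),\qquad n_{\rm ada}=T\,Q_d(\log T).$$
The first equation has a unique solution by continuity and monotonicity.

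**Theorem 1 (Gaussian rates).** *There is an absolute $T_0$ such that, for $T\ge T_0$, $d\ge3$ and $\star\in\{{\rm fix},{\rm ada}\}$,*
$$\frac{n_\star}{C(\log T)^{7/2}}\ \le\ R_T^\star(\mathsf G_d)\ \le\ C(d+\log T)^{5/2}\,n_\star.$$
*The adaptive lower bound holds for every 1-monotone policy.*

**Corollary 1 (Transition at $d=\log T$).** *Suppose $d/\log T\to\kappa\in[0,\infty)$. Then $R_T^\star(\mathsf G_d)=T^{\rho_\star+o(1)}$. Both exponents equal one for $\kappa\ge1$. For $\kappa<1$, the exponent $\rho_{\rm fix}$ is the unique root in $(\kappa,1)$ of*
$$3\rho=2+\kappa\log(e\rho/\kappa),$$
*and $\rho_{\rm ada}=\frac12\big(1+\kappa\log(e/\kappa)\big)<1$. The terms multiplied by $\kappa$ are zero at $\kappa=0$.*

| $\kappa$ | 0 | 0.1 | 0.25 | 0.5 | $\ge1$ |
|---|---|---|---|---|---|
| $\rho_{\rm fix}$ | 0.67 | 0.77 | 0.85 | 0.94 | 1 |
| $\rho_{\rm ada}$ | 0.50 | 0.67 | 0.80 | 0.92 | 1 |

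### 3.2 Logarithmic Dimension: Linear Regret

Past the transition, the lower bound loses no logarithm.

**Theorem 2 (Linear regret).** *Fix $\beta\in(0,1]$ and $p\in\{1,2\}$, and let $d=\lceil(1+\beta)p\log T\rceil$. For $T\ge T_0(\beta)$, there is an instance in $\mathsf G_d$ with $T^{O_\beta(1)}$ actions on which $R_T\ge\beta^3T/C$ for*

1. *every $p$-monotone policy, and*
2. *reservation DE with any schedule and any price $c\ge T^{-p/2}/\log T$.*

With $p=2$, the first part covers every choice of temperature, cap, price and schedule. The second part covers the horizon price $\lambda=\Theta(L/T)$, which [1] derives for revealed-value search. That calibration therefore does not extend to correlated actions, even with Pandora's order.

The instance in Theorem 2 contains actions that are never optimal. With a larger constant in the dimension, such actions can be avoided.

**Proposition 1 (No dominated actions).** *There is an absolute $C_0$ with the following property. For large $T$ and $d=\lceil C_0\log T\rceil$, some instance in $\mathsf G_d$ has polynomially many actions, each uniquely optimal with positive probability, and forces $R_T\ge T/C_0$ for every 2-monotone policy.*

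### 3.3 Bounded Priors: Nonparametric Rates

Without Gaussian tails, the exponent depends on the dimension even when the dimension is fixed.

**Theorem 3 (Bounded-prior rates).** *Fix $d\ge3$. For $T\ge T_0(d)$,*
$$C_d^{-1}T^{d/(d+1)}\le R_T^{\rm fix}(\mathsf B_d)\le C_d\,T^{d/(d+1)}\log T,$$
$$C_d^{-1}T^{(d-1)/d}\le R_T^{\rm ada}(\mathsf B_d)\le C_d\,T^{(d-1)/d}\log T.$$
*The adaptive lower bound holds for every 1-monotone policy.*

The exponent $d/(d+1)$ is also the minimax exponent for Lipschitz bandits in dimension $d-1$ [5]. In the worst case, fixed-price DE thus has the same exponent on linear rewards that optimal methods have on arbitrary Lipschitz rewards on the sphere.

## 4 Why It Fails: Structural Analysis

The rates come from two quantities: the upside a closed gate can hide, and the time a gate can stay open. We bound both, then build instances on which both bounds are nearly attained.

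### 4.1 A Closed Gate Hides Upside

Let $r_t=\mathbb E_t[\max_af(a)]-v_t$ be the posterior regret of the host. A union bound gives $r_t\le\sum_a\mathrm{EI}_t(a)$, which grows with the number of actions. The next lemma replaces that number by the dimension.

**Lemma 2 (Hidden upside).** *At every history, $r_t\le W(\max_a\mathrm{EI}_t(a))$, where*
$$W(y)=\mathbb E\min\Big\{\chi_d,\ \frac{y}{\Phi(-\chi_d)}\Big\}\ \text{ on }\mathsf G_d,\qquad W(y)=\min\{2,\,C_dy^{2/d}\}\ \text{ on }\mathsf B_d.$$
*Here $\Phi$ is the standard normal distribution function. On $\mathsf G_d$, for $z\ge1$,*
$$W(e^{-z^2/2})\le C(z^3+z\sqrt d)\,Q_d(z^2).\tag{1}$$

In both cases $W$ is concave and nondecreasing, with $W(0)=0$ and $W\le2\sqrt d$. Appendix A gives the proof.

Inequality (1) explains the transition. A gate with price $e^{-z^2/2}$ looks about $z$ standard deviations along each action. A Gaussian parameter lies about $\sqrt d$ standard deviations from its mean in some direction. When $d>z^2$, the gate can miss the typical parameter.

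### 4.2 An Open Gate Spends Information

Put $\Gamma=5d\log T$. As in the override budget of [1], a gate with price $c$ admits about $\Gamma/c^2$ overrides at most. Lemma 2 controls the remaining rounds.

**Proposition 2 (Upper bounds).** *Let $T\ge8$, $\varepsilon_t=1/2$ and $c\in[T^{-1/2},1]$. On either class, DE with fixed price $c$ satisfies*
$$R_T\le3\sqrt\Gamma\,TW(c)+5\sqrt d\,\Gamma/c^2.$$
*With the adaptive price $c_t=\max\{c,\max_{a\ne h_t}\mathrm{EI}_t(a)\}$, it satisfies*
$$R_T\le3\sqrt\Gamma\,TW(c)+\Gamma/c.$$

Appendix B proves this and derives the upper bounds in Theorems 1 and 3.

### 4.3 Decoys Absorb the Override

Split $\theta=(\theta',\xi)$ into independent blocks. Our instances have *core actions* of the form $(x,0)$, listed first, and *needles* $(0,u)$ indexed by a finite set $U$. Core actions reveal nothing about the needles.

In the main constructions $\theta'$ is a scalar. The core consists of an *anchor* $(1,0)$, listed first, and $T^3|U|$ *decoys* $(\alpha,0)$ with distinct values of $\alpha$ just below one. A decoy shares the anchor's uncertainty, so its expected improvement decays only like $t^{-1/2}$.

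Define the *core run* by running the policy but playing the first core action whenever a needle is proposed. The core run is independent of $\xi$, and the posterior of $\xi$ in it always equals the prior. It can be coupled to agree with the true run until the first needle proposal.

Call a round of the core run *safe* if the conditional probability of proposing a needle is at most $T^{-2}$. In particular, a round is safe if $T^2|U|$ core actions are each at least as likely as every needle.

**Lemma 3 (Trapping).** *Let $k\le T$, and let $E$ be an event determined by $\theta'$ and the core run. Suppose that on $E$ the first $k$ rounds are safe and every core action has mean reward at most $b$. Then*
$$R_T\ge k\Big(\Pr(E)-\frac1T\Big)\,\mathbb E\Big(\max_{u\in U}u^\top\xi-b\Big)^+.$$

*Proof.* The probability that a needle is proposed in some safe round is at most $1/T$. On the rest of $E$, the true run plays core actions for $k$ rounds. Each of them has regret at least $(\max_uu^\top\xi-b)^+$. This part of $E$ is independent of $\xi$, and regret is nonnegative on every round. ∎

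For a fixed price there are two cases. If the price is high, the needles can stay outside the gate for all $T$ rounds. If it is low, the decoys can stay inside for a long time and outweigh even clearly promising needles.

An adaptive price avoids the second case. It still fails when the needles have expected improvement below $T^{-1/2}$, because any price that admits them also admits the decoys. Appendices C and D give the proofs.

### 4.4 A Lower Price and a Different Order

Theorem 2 shows that lowering the price is not enough. It also shows that reservation ordering at the horizon price is not enough. The two changes succeed together.

**Proposition 3 (Repair).** *On $\mathsf G_d$ with $T\ge8$, reservation DE with $\varepsilon_t=1/2$ and $c=e^{-d}T^{-2}$ satisfies*
$$R_T\le C\sqrt{d\,(d+\log T)\,T\log T}.$$

At this price, reservation values act as simultaneous upper confidence bounds. The proof in Appendix B combines Lemma 2 with the standard optimism argument [3, 6].

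## 5 Limitations and Open Problems

The lower bounds are worst-case over action sets, and the instances depend on $T$. They do not contradict the linear-bandit experiments of [1], which use 100 random actions. The bounds for proportional sampling use many nearby actions. They do not cover variants that merge or reweight actions by their geometry. We also do not determine the rate as a function of the number of actions.

The upper bounds use a constant override rate. They give no guarantee for the default schedule $\varepsilon_t=M/(M+t)$ of [1], although the lower bounds include it.

For Boltzmann hosts we prove only lower bounds, and we do not claim that the dimension $2\log T$ is sharp. We do not treat Bernoulli bandits or MDPs.

## 6 Related Work

The closest work is [1], which defines DE and bounds its selected overrides in linear Gaussian bandits. We reuse that budget argument and the second-moment bound on expected improvement. That paper does not bound the host's regret. Reservation values are due to Weitzman [2], and Xie et al. [7] use them as an acquisition function in Bayesian optimization.

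Most cumulative-regret guarantees for expected improvement modify the score. Wang and de Freitas [8] inflate the posterior variance. Hu et al. [9] combine inflation with an evaluation-cost test that resembles the DE gate. Takeno et al. [10] replace the incumbent by the maximum of a posterior sample. For the unmodified score, Wang et al. [11] prove $\tilde O(T^{3/4})$ regret under a squared-exponential prior in fixed dimension. Theorem 2 shows that the unmodified rule, with incumbent $v_t$, admits no bound of the form $\mathrm{poly}(d,\log T)\,T^{1-\epsilon}$ on linear Gaussian bandits.

Earlier inconsistency examples for expected improvement use estimated hyperparameters [12] or particular objectives under an analytic kernel [13]. Ryzhov [14] and Qin, Klabjan and Russo [15] show that the rule oversamples the incumbent in best-arm identification. Our decoys exploit the same slow decay of the incumbent's score. Xu [16] uses actions with unequal norms to force linear worst-case regret on a particular LinUCB rule in dimension $T$. Our lower bounds average over the policy's own prior and need at most logarithmic dimension.

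The geometry behind Lemma 2 is classical. A union of small caps is the wet part of a convex body, studied by Bárány and Larman [17]. Our bounded-prior argument uses Dudley's polytope approximation theorem [18]. The information bounds in Appendix B follow [19, 20, 21].

## 7 Conclusion

The worst-case regret of greedy-host DE in linear bandits balances the upside hidden from its gate against the time spent on near-ties. With a fixed price, this balance is polynomially worse than $\sqrt T$ already in dimension three. Under a Gaussian prior, every tuning can be forced into linear regret once the dimension exceeds $\log T$ by a constant factor. Reservation ordering with a price exponentially small in the dimension removes this failure.

## Appendix A. Proofs for Section 4.1: Hidden Upside

Let $Z\sim N(0,1)$ have density $\varphi$, and set $\psi(y)=\mathbb E(Z-y)^+$. A Gaussian action with gap $g$ and standard deviation $s>0$ has expected improvement $s\psi(g/s)$. This increases in $s$ and decreases in $g$. We use the standard bound $\psi(y)\le e^{-y^2/2}\min\{1,y^{-2}\}$ for $y\ge0$.

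**Lemma 4 (Chi-square tails).** *Let $q_k$ be the density of $\chi_k^2$. For $k\ge2$ and $x,y\ge0$,*
$$Q_k(x+y)\ge e^{-y/2}Q_k(x),\qquad Q_k(x)\ge2q_k(x),\qquad Q_{k+1}(x)\le(1+\sqrt x)\,Q_k(x).$$

*Proof.* The function $e^{x/2}q_k(x)$ is proportional to $x^{k/2-1}$, so it is nondecreasing. Integration gives the first two claims. For the third,
$$Q_{k+1}(x)=\Pr(Z^2>x)+\mathbb E[Q_k(x-Z^2);Z^2\le x]\le Q_k(x)\big(1+\mathbb E[e^{Z^2/2};Z^2\le x]\big).$$
The last expectation is $\sqrt{2x/\pi}$. ∎

In particular, $Q_d(x)\ge e^{-x/2}$. Hence $n_{\rm fix}\ge T^{2/3}$ and $n_{\rm ada}\ge\sqrt T$.

**Proof of Lemma 2 on $\mathsf G_d$.** Under the posterior, write $\theta=\mu+\Sigma^{1/2}G$ with $G\sim N(0,I_d)$. Then
$$f(a)-v_t\le s_t(a)\|G\|-g_t(a)\le\|G\|,$$
since $s_t(a)\le1$. For every number $r\ge0$,
$$\mathrm{EI}_t(a)=\mathbb E\big(s_t(a)Z-g_t(a)\big)^+\ge\big(s_t(a)r-g_t(a)\big)^+\Phi(-r).$$
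Take $r=\|G\|$. This gives
$$\max_a(f(a)-v_t)^+\le\min\Big\{\|G\|,\ \frac{\max_a\mathrm{EI}_t(a)}{\Phi(-\|G\|)}\Big\}.$$
Taking expectations proves the first claim.

For (1), split the expectation at $\chi_d=z$. Size-biasing the law of $\chi_d$ gives that of $\chi_{d+1}$. The upper part is therefore at most
$$\mathbb E[\chi_d;\chi_d>z]=\mathbb E[\chi_d]\,Q_{d+1}(z^2)\le\sqrt d\,(1+z)Q_d(z^2).$$
For $0\le r\le z$, the Mills-ratio bound gives $1/\Phi(-r)\le Cze^{r^2/2}$. The lower part is therefore at most
$$Cze^{-z^2/2}\int_0^{z^2}e^{x/2}q_d(x)\,dx\le Cz^3q_d(z^2)\le Cz^3Q_d(z^2).\qquad∎$$

The bounded case uses the following result.

**Dudley's theorem [18].** *Let $k\ge2$, and let $K$ be a nonempty compact convex subset of a ball of radius $\varrho$ in $\mathbb R^k$. For $0<\delta\le\varrho$, some intersection of at most $C_k(\varrho/\delta)^{(k-1)/2}$ closed half-spaces contains $K$ and lies within distance $\delta$ of $K$.*

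**Proof of Lemma 2 on $\mathsf B_d$.** Clearly $r_t\le2$. Put $y=\max_a\mathrm{EI}_t(a)$. Let $P$ be the convex hull of the vectors $x_a-x_{h_t}$, and set $J(\theta)=\max_{w\in P}w^\top\theta$. Then $r_t=\mathbb E_tJ(\theta)$. The function $J$ is nonnegative, convex, positively homogeneous and 2-Lipschitz.

Since $f(h_t)-v_t$ has mean zero, $\mathbb E_t(v_t-f(h_t))^+=\mathrm{EI}_t(h_t)$. Hence $\mathbb E_t(f(a)-f(h_t))^+\le2y$. By convexity, $\mathbb E_t(w^\top\theta)^+\le2y$ for all $w\in P$.

*Reduction to one face.* Assign each $\theta\ne0$ to one of the $2d$ facets of $[-1,1]^d$ that contains $\theta/\|\theta\|_\infty$. For a facet $F$, define a measure on $F$ by
$$\omega(S)=\mathbb E_t\big[\|\theta\|_\infty;\ \theta\text{ is assigned to }F,\ \theta/\|\theta\|_\infty\in S\big].$$
It has mass at most one, and $\int(w^\top u)^+\,d\omega(u)\le2y$ for $w\in P$. By homogeneity, $r_t$ is the sum of $\int J\,d\omega$ over the facets.

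*Convex regions with large upside have small mass.* Let $S\subseteq F$ be nonempty, compact and convex, with $J\ge\delta>0$ on $S$. The minimax theorem gives one $w\in P$ with $w^\top u\ge\delta$ for all $u\in S$. Therefore
$$\omega(S)\le2y/\delta.\tag{2}$$

*Covering.* Fix $0<\delta\le\sqrt d$ and let $K=\{u\in F:J(u)\le\delta\}$. If $K$ is empty, apply (2) to $F$. Otherwise apply Dudley's theorem in the affine hull of $F$, with accuracy $\delta/2$. It gives at most $C_d\delta^{-(d-2)/2}$ half-spaces $H_j\supseteq K$, on whose intersection $J\le2\delta$.

The sets $F\setminus H_j$ thus cover $\{u\in F:J(u)>2\delta\}$. Each is convex and disjoint from $K$, so (2) applies to its closure. In either case,
$$\omega\{J>2\delta\}\le C_d\,y\,\delta^{-d/2}.$$
This also holds for $\delta>\sqrt d$, because $J\le2\sqrt d$ on $F$. Since $d>2$,
$$\int J\,d\omega\le2\int_0^\infty\min\{1,C_dy\delta^{-d/2}\}\,d\delta\le C_dy^{2/d}.\qquad∎$$

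## Appendix B. Proofs for Sections 4.2 and 4.4: Upper Bounds

**Lemma 5 (Information budget).** *On either class, for $T\ge8$, every policy satisfies $\mathbb E\sum_{t\le T}s_t(A_t)^2\le\Gamma$.*

*Proof.* On $\mathsf G_d$ we have $s_t\le1$, and the elliptical potential argument [19] gives
$$\sum_ts_t(A_t)^2\le2\sum_t\log\big(1+s_t(A_t)^2\big)=2\log\det\Big(I+\sum_tx_{A_t}x_{A_t}^\top\Big)\le2d\log(1+T/d).$$

On $\mathsf B_d$ we follow [20]. Given the history and $A_t$, the centered observation is sub-Gaussian with variance proxy 2, because $|f|\le1$. By the Donsker–Varadhan inequality, the Kullback–Leibler divergence of $N(f(A_t),1)$ from the predictive law is at least $(f(A_t)-m_t(A_t))^2/4$. Averaging and using the chain rule bounds the expected sum by $4I(\theta;\mathcal H)$, where $\mathcal H$ is the full history.

To bound this information we follow [21]. Take a $T^{-1/2}$-net of the unit ball with at most $(1+2\sqrt T)^d\le T^d$ points. Let $P_\theta$ be the law of $\mathcal H$ given $\theta$, and let $\bar P$ be the average of these laws over the net. If $\bar\theta$ is a nearest net point, then $\mathrm{KL}(P_\theta\|P_{\bar\theta})\le1/2$. Thus
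$$I(\theta;\mathcal H)\le\mathbb E\,\mathrm{KL}(P_\theta\|\bar P)\le d\log T+1/2.\qquad∎$$

Suppose $\varepsilon_t=1/2$. When the gate is nonempty, let $b_t$ be the action that the override would play. Set
$$\sigma_t=s_t(h_t)+s_t(b_t)\mathbf 1\{\mathcal G_t\ne\emptyset\}.$$
Each action in this expression is played with probability at least $1/2$. Lemma 5 and Cauchy–Schwarz give
$$\sum_t\mathbb E\sigma_t\le2\sum_t\mathbb E\,s_t(A_t)\le2\sqrt{\Gamma T}.\tag{3}$$

**Proof of Proposition 2.** We have $R_T=\sum_t\mathbb E\,r_t+\sum_t\mathbb E\,g_t(A_t)$. For any posterior, $\mathrm{EI}_t(a)\le s_t(a)$. Also $g_t(a)\mathrm{EI}_t(a)\le s_t(a)^2$, because $g(x-g)^+\le x^2$ for $g\ge0$. Every non-host action played has expected improvement at least $c$. Hence $\sum_t\mathbb E\,g_t(A_t)\le\Gamma/c$.

Concavity of $W$, inequality (3) and $c\ge T^{-1/2}$ give
$$\sum_t\mathbb E\,W(c+\sigma_t)\le TW\big((1+2\sqrt\Gamma)c\big)\le3\sqrt\Gamma\,TW(c).$$
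With the adaptive price, $b_t$ maximizes expected improvement among non-host actions. So $\max_a\mathrm{EI}_t(a)\le c+\sigma_t$ on every round, and Lemma 2 gives the second bound.

With the fixed price, the same inequality holds whenever the gate is empty. When it is nonempty, $\mathbb E_t\,s_t(A_t)^2\ge c^2/2$. The expected number of such rounds is therefore at most $2\Gamma/c^2$, and each has $r_t\le2\sqrt d$. Adding the terms gives the first bound. ∎

**Upper bounds in Theorems 1 and 3.** On $\mathsf G_d$, take $c=n_{\rm fix}^{-1/2}$ for the fixed price and $c=T^{-1/2}$ for the adaptive price. By (1),
$$TW(c)\le C\big((\log T)^{3/2}+\sqrt{d\log T}\big)\,n_\star.$$
The remaining terms are $5\sqrt d\,\Gamma n_{\rm fix}$ and $\Gamma\sqrt T\le\Gamma n_{\rm ada}$, respectively. This gives the upper bounds in Theorem 1. On $\mathsf B_d$, substitute $c=T^{-d/(2d+2)}$ and $c=T^{-1/2}$, respectively. ∎

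**Proof of Proposition 3.** Put $z^2=2\log(1/c)=2d+4\log T$. Let $\zeta_t$ be the reservation value of $b_t$ if the gate is nonempty, and let $\zeta_t=v_t$ otherwise. Then $\zeta_t\ge v_t$, and $\mathbb E_t(f(a)-\zeta_t)^+\le c$ for all $a\ne h_t$. Applying the Gaussian proof of Lemma 2 to these actions, with baseline $\zeta_t$, gives
$$\mathbb E_t\max_af(a)\le\zeta_t+W(c)+s_t(h_t).$$

When the gate is nonempty, the reservation equation and $\psi(y)\le e^{-y^2/2}$ imply $\zeta_t-m_t(b_t)\le z\,s_t(b_t)$. Also $m_t(A_t)\ge m_t(b_t)$. When it is empty, $\zeta_t=m_t(A_t)$. So each round has expected regret at most $W(c)+z\,\mathbb E\sigma_t$, and (3) gives
$$R_T\le TW(c)+2z\sqrt{\Gamma T}.$$
Finally, Chernoff's bound gives $Q_d(z^2)\le2^{d/2}e^{-z^2/4}=(2/e)^{d/2}/T$. By (1), $TW(c)\le C(\log T)^{3/2}$. ∎

## Appendix C. Proofs for Sections 3.1 and 3.2: Gaussian Lower Bounds

**The instance.** Choose $p\in\{1,2\}$ and $n\in[T^{2/3},T]$, and set
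$$z=\sqrt{p\log n},\qquad\gamma=\frac1{z\sqrt n},\qquad\eta=\frac{n^{-p/2}}{z^3}.$$
Choose $\delta\in[z^{-2},1/4]$. We take $T$ large, so $z$ exceeds any given absolute constant.

Let $\theta'$ be the first coordinate of $\theta$. The decoys have $\alpha\in[1-2\gamma,1-\gamma]$. The set $U$ is a $\delta$-net of the unit sphere in $\mathbb R^{d-1}$, scaled by $1/z$. It can be chosen so that
$$|U|\le(3/\delta)^d,\qquad\max_{u\in U}u^\top\xi\ge(1-\delta)\|\xi\|/z.$$
All posterior quantities below refer to the core run. Write $M_t=\mathbb E_t\theta'$.

**Lemma 6 (The anchor stays ahead).** *For any policy, any $b\in(0,1]$ and any $\delta'\in[z^{-2},1/4]$, the event*
$$E(b,\delta')=\{\theta'\le b+\delta'\}\cap\{b\le M_t\le z\text{ for all }2\le t\le T\}$$
*has probability at least $(\delta')^2/C$.*

*Proof.* Let $B$ be an independent standard Brownian motion, and put $X(w)=\theta'w+B(w)$. Let $\alpha_t$ be the coefficient played in round $t$, and let $w_t=\sum_{i<t}\alpha_i^2$. By the strong Markov property, we may generate the observation in round $t$ as $(X(w_{t+1})-X(w_t))/\alpha_t$. Then $M_t=X(w_t)/(1+w_t)$, and $w_t\ge1/4$ for $t\ge2$.

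Condition on $\theta'=b+y$ with $y\in[\delta'/2,\delta']$, and on $B(1/4)\in[2,3]$. These conditions have probability at least $\delta'/C$. For $w=1/4+w'$ with $w'\ge0$, put $B'(w')=B(w)-B(1/4)$. Then
$$X(w)-b(1+w)\ge1+yw'+B'(w'),$$
$$z(1+w)-X(w)\ge(z-3)(1+w')-B'(w').$$

A standard Brownian motion reaches a line with intercept $x>0$ and slope $y>0$ with probability $e^{-2xy}$. So the first right-hand side stays positive with probability $1-e^{-2y}\ge\delta'/2$. The second fails to stay positive with probability $e^{-2(z-3)^2}\le\delta'/4$. Both stay positive with probability at least $\delta'/4$. ∎

**Scores in the first round.** All posterior means are zero, and the anchor is the host. Each decoy has expected improvement at least $\varphi(0)/2$, and each needle has $\varphi(0)/z$. Every decoy thus 2-outranks every needle. It also has a strictly larger reservation value at any price. The first round is therefore safe for monotone policies and for reservation DE.

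**Scores in later rounds.** On $E(b,\delta')$ and for $t\ge2$, the anchor is the host and $v_t=M_t$. A decoy has gap in $[\gamma M_t,2\gamma M_t]$, which is at most $2/\sqrt n$. Its standard deviation is at least $1/(2\sqrt t)$. With $k_0=\psi(4)/2$, this gives
$$\mathrm{EI}_t(\text{decoy})\ge k_0/\sqrt n>\eta\qquad(2\le t\le n).\tag{4}$$
A needle has gap $M_t$ and standard deviation $1/z$. On $E(1,\delta)$,
$$\mathrm{EI}_t(\text{needle})\le\psi(z)/z\le\eta\qquad(2\le t\le T).\tag{5}$$

**The cost of staying in the core.** Suppose all $T$ rounds are safe on $E(1,\delta)$. If $\|\xi\|^2\ge(1+12\delta)z^2$, then $\|\xi\|\ge(1+4\delta)z$. The best needle then has mean reward at least $(1-\delta)(1+4\delta)\ge1+2\delta$. Lemma 3 with $b=1+\delta$ and Lemma 6 give
$$R_T\ge\frac{T\delta^3}{C}\,Q_{d-1}\big((1+12\delta)z^2\big).\tag{6}$$
For $\delta=z^{-2}$, Lemma 4 gives $Q_{d-1}(z^2+12)\ge e^{-6}Q_d(z^2)/(1+z)$. In that case,
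$$R_T\ge\frac{T\,Q_d(z^2)}{Cz^7}.\tag{7}$$

**Monotone policies stay in the core.** Take $n=T$ and work on $E(1,\delta)$ with $t\ge2$. By (4) and (5), every decoy 1-outranks every needle. When $p=2$, the product of gap and expected improvement is at least $k_0M_t/(zT)$ for a decoy and at most $M_t/(z^3T)$ for a needle. So every decoy also 2-outranks every needle. Hence all rounds are safe for a $p$-monotone policy.

**Proof of Theorem 2.** Take $n=T$ and $\delta=\beta/24$. All rounds are safe on $E(1,\delta)$ for a $p$-monotone policy. They are also safe for reservation DE, since $c>\eta$ and (5) excludes the needles after the first round. Thus (6) applies.

By the law of large numbers and the choice of $d$, the probability $Q_{d-1}\big((1+\beta/2)p\log T\big)$ tends to one. The number of actions is at most $1+(T^3+1)(72/\beta)^d=T^{O_\beta(1)}$. ∎

**Lower bounds in Theorem 1.** Take $p=1$ and $\delta=z^{-2}$. For 1-monotone policies, choose $n=T$ and apply (7). For fixed prices, choose $n=n_{\rm fix}$ and consider two cases on this one instance.

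*High price: $c>\eta$.* By (5), all rounds are safe on $E(1,\delta)$. Inequality (7) gives $R_T\ge n_{\rm fix}/(Cz^7)$.

*Low price: $c\le\eta$.* Use $E(1/z,1/z)$, which has probability at least $1/(Cz^2)$. By (4), every decoy is gated for $2\le t\le n$. Each needle has expected improvement at most one. The override therefore proposes a needle with probability at most
$$\frac{|U|}{T^3|U|\,k_0/\sqrt n}\le T^{-2}.$$
So the first $\lfloor n\rfloor$ rounds are safe. Core actions have mean reward at most $2/z$ on this event. The best needle has mean reward at least $3/z$ when $\|\xi\|\ge4$, which has probability at least $e^{-8}$. Lemma 3 gives $R_T\ge n_{\rm fix}/(Cz^3)$.

In all cases $z^2\le\log T$, which completes the proof. ∎

**Proof of Corollary 1.** For $\rho>0$, the ratio $-\log Q_d(\rho\log T)/\log T$ converges to
$$I(\rho)=\begin{cases}0,&\rho\le\kappa,\\ \tfrac12\big(\rho-\kappa\log(e\rho/\kappa)\big),&\rho>\kappa.\end{cases}$$
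For $\kappa>0$ this is Cramér's theorem for sums of squared normals. For $\kappa=0$ it follows from $e^{-x/2}\le Q_d(x)\le(ex/d)^{d/2}e^{-x/2}$, valid for $x\ge d$.

Hence $\rho_{\rm ada}=1-I(1)$. The function $\rho+I(\rho)$ is continuous and strictly increasing. So $\log n_{\rm fix}/\log T$ converges to the root of $\rho+I(\rho)=1$. The other factors in Theorem 1 are $T^{o(1)}$. ∎

**Proof of Proposition 1.** Now let $\theta'$ consist of the first two coordinates. Define $U\subset\mathbb R^{d-2}$ as above, with $z^2=2\log T$ and $\delta=1/4$. The core actions are the vertices of a regular polygon on the unit circle, with $T^3|U|$ vertices. Every action is uniquely optimal when $\theta$ is close enough to its own direction. The first round is safe as before.

Let $\mu_t=\mathbb E_t\theta'$, and let $x$ be the first vertex played. Then $x^\top\mu_2\sim N(0,1/2)$, so $x^\top\mu_2\ge4$ with an absolute probability $p_0>0$. The later increments of $x^\top\mu_t$ have total variance at most $1/2$. By Kolmogorov's inequality, this martingale then stays above 2 with conditional probability at least $7/8$.

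Apply Doob's inequality to the martingale $\mu_2,\dots,\mu_T,\theta'$. Its norm exceeds $\Lambda=\sqrt{8/p_0}$ with probability at most $p_0/4$. Thus, with probability at least $p_0/2$,
$$\|\theta'\|\le\Lambda\quad\text{and}\quad2\le\|\mu_t\|\le\Lambda\text{ for }2\le t\le T.$$

On this event $v_t\in[1,\Lambda]$. Consider the vertices whose angle from $\mu_t$ lies in $[T^{-1/4},2T^{-1/4}]$. For large $T$ there are at least $T^2|U|$ of them. Their gaps lie in $[\frac12T^{-1/2},2\Lambda T^{-1/2}]$, and their standard deviations are at least $T^{-1/2}$. Their expected improvements are therefore at least $\psi(2\Lambda)T^{-1/2}$.

A needle has gap in $[1,\Lambda]$ and expected improvement at most $1/(z^3T)$. For large $T$, these vertices 2-outrank every needle, so all rounds are safe.

If $C_0\ge4(\Lambda+1)^2$, the best needle has mean reward at least $\Lambda+1$ with probability tending to one. Lemma 3 with $b=\Lambda$ gives $R_T\ge p_0T/4$ for large $T$. Since $C_0\ge4/p_0$, the claim follows. ∎

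## Appendix D. Proofs for Section 3.3: Bounded-Prior Lower Bounds

**The instance.** Fix $d\ge3$ and take $T$ large. Let $\xi$ be uniform on the sphere of radius $1/2$ in $\mathbb R^{d-1}$. For a small $\Delta>0$, let $U$ be a $\Delta$-net of the unit sphere, and put $H=1/2-\Delta$. The best needle always has mean reward at least $H+\Delta/2$.

The scalar $\theta'$ will be supported on $[1/4,H]$. Hence $\|\theta\|\le1$. The anchor is the host throughout the core run, and $v_t=M_t=\mathbb E_t\theta'$.

All needles have the same expected improvement $D(v)=\mathbb E(u^\top\xi-v)^+$ at baseline $v$. A cap of height $y$ on this sphere has probability at most $C_dy^{(d-2)/2}$. So there is a fixed $K_d\ge1$ with $D(1/2-y)\le K_dy^{d/2}$ for $0\le y\le1/2$. Put $\eta=K_d\Delta^{d/2}$. Since $\Pr(u^\top\xi>0)=1/2$,
$$\mathrm{EI}_t(\text{needle})=D(M_t)\le\eta+\tfrac12(H-M_t).\tag{8}$$
Choose the decoys with $\alpha\in[1-\eta,1)$. Then
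$$\mathrm{EI}_t(\text{decoy})\ge\mathrm{EI}_t(h_t)-\eta.\tag{9}$$

**Lemma 7 (Close atoms stay unresolved).** *Suppose the prior of $\theta'$ is finitely supported and has atoms $y,y'$ at distance $w>0$, with equal masses of at least $1/16$. With probability at least $1/32$, we have $\theta'=y$ and $\mathrm{EI}_t(h_t)\ge w/1600$ for all $t\le\min\{T,w^{-2}\}$.*

*Proof.* Let $p_t,p_t'$ be the posterior masses of the two atoms, and condition on $\theta'=y$. The process $1/p_t$ is a weighted sum of likelihood ratios. It is therefore a nonnegative martingale, and it starts at a value at most 16. By the maximal inequality, $p_t\ge1/64$ for all $t$ with probability at least $3/4$.

Let $Z_i$ be the observation noises. Then
$$\log\frac{p_t'}{p_t}=\sum_{i<t}\Big(\alpha_i(y'-y)Z_i-\tfrac12\alpha_i^2w^2\Big).$$
For $t\le w^{-2}$, the drift is at least $-1/2$ and the martingale part has variance at most one. By Kolmogorov's inequality, the sum stays above $-5/2$ with probability at least $3/4$.

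Both events hold with conditional probability at least $1/2$. On them,
$$\mathrm{EI}_t(h_t)=\tfrac12\mathbb E_t|\theta'-M_t|\ge\tfrac w2\min\{p_t,p_t'\}\ge\frac{e^{-5/2}w}{128}\ge\frac w{1600}.\qquad∎$$

**Adaptive lower bound in Theorem 3.** Set $w=T^{-1/2}$, and choose $\Delta$ so that $(2^{d/2}+2)\eta=w/1600$. Then $\Delta$ is a positive $d$-dependent multiple of $T^{-1/d}$, so $w\le\Delta$ for large $T$. Let $\theta'$ be uniform on $\{H-w,H\}$.

Every needle has expected improvement at most $D(1/2-2\Delta)\le2^{d/2}\eta$. On the event of Lemma 7, inequality (9) gives every decoy at least $(2^{d/2}+1)\eta$ for all $t\le T$. Decoys also have smaller gaps than needles. All rounds are thus safe for a 1-monotone policy. Lemma 3 with $b=H$ gives
$$R_T\ge T\Big(\frac1{32}-\frac1T\Big)\frac\Delta2\ge C_d^{-1}T^{(d-1)/d}.\qquad∎$$

**Fixed-price lower bound in Theorem 3.** Set $\Delta=T^{-1/(d+1)}$ and $w=12800\,\eta$. Let $\theta'=H$ with probability $7/8$, and give mass $1/16$ to each of $1/4$ and $1/4+w$. For large $T$ we have $1/4+w<H$, $\eta\ge1/T$ and $w^{-2}\le T$. We again consider two cases on this one instance.

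*High price: $c\ge7\eta$.* The posterior probability of $\{\theta'\ne H\}$ is a nonnegative martingale starting at $1/8$. With probability at least $5/8$ it never exceeds $1/3$. On that event, $\mathrm{EI}_t(h_t)\ge\frac23(H-M_t)$ for all $t$.

If the needles are not gated, the round is safe. If they are gated, their common expected improvement $y$ is at least $7\eta$. By (8) and (9), every decoy then has expected improvement at least
$$\tfrac43(y-\eta)-\eta\ge y.$$
Each decoy is at least as likely as each needle, so the round is again safe. Lemma 3 with $b=H$ gives
$$R_T\ge T\Delta/4=T^{d/(d+1)}/4.$$

*Low price: $c<7\eta$.* Apply Lemma 7 with $y=1/4$. On its event, (9) gives every decoy expected improvement at least $7\eta>c$ for $t\le w^{-2}$. The override proposes a needle with probability at most $|U|/(7\eta T^3|U|)\le T^{-2}$, so these rounds are safe.

Core actions have mean reward at most $1/4$ on this event, and the best needle has at least $3/8$. Lemma 3 gives
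$$R_T\ge\frac{\lfloor w^{-2}\rfloor}{8}\Big(\frac1{32}-\frac1T\Big)\ge C_d^{-1}\Delta^{-d}=C_d^{-1}T^{d/(d+1)}.\qquad∎$$
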